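# A faster (2+ε)-approximation algorithm for the survivable network design problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The survivable network design problem (SNDP) asks for a cheapest subgraph that joins each pair of vertices by a prescribed number of edge-disjoint paths. For $n$ vertices and requirements at most $k$, Gabow, Goemans and Williamson obtained the guarantee $2k-1$ ($k\ge2$) in time $\tilde O(k^2n^2)$. Jain's iterative rounding achieves the guarantee 2, but it solves a long sequence of linear programs, and cutting plane methods give a quartic time bound for it. For simple graphs and any fixed $\varepsilon>0$, we give a randomized $(2+\varepsilon)$-approximation algorithm that runs in time $\min\{k^2n^{11/4},\,kn^3\}\cdot n^{o(1)}$. It extends to any proper function with maximum value $k$, using $\tilde O(kn^2)$ evaluations of the function. The speed-up rests on a quantitative form of Jain's theorem: if a phase of the rounding settles few edges, then its tight cuts decompose the graph along small separators.

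## 1. Introduction

An instance of the survivable network design problem (SNDP) consists of an undirected graph $G=(V,E)$, costs $c_e\ge0$, and an integer $r_{uv}$ for each pair of vertices. The goal is a cheapest set of edges containing $r_{uv}$ edge-disjoint $u$–$v$ paths for all $u,v$. Each edge may be used at most once.

More generally, a function $f:2^V\to\mathbb N$ is *proper* if $f(\emptyset)=0$, $f(S)=f(V-S)$, and $f(S\cup T)\le\max\{f(S),f(T)\}$ for disjoint $S,T$. Let $\delta(S)$ be the set of edges with exactly one end in $S$. We consider the program

$$\text{(IP)}\qquad \min\Big\{\sum_e c_ex_e\;:\;x(\delta(S))\ge f(S)\ \ (S\subseteq V),\quad x\in\{0,1\}^E\Big\}.$$

SNDP is the case $f(S)=\max_{u\in S,v\notin S}r_{uv}$. We assume that $G$ is simple and connected and that (IP) is feasible. We write $n=|V|$, $m=|E|$, $k=\max_S f(S)$ and $m'=\min\{m,kn\}$. Let $Z^*$ be the optimum of the relaxation with $0\le x\le1$, and let $\rho$ be the time to write down a set and evaluate $f$ on it.

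Williamson et al. [22] gave the first approximation algorithm for (IP), and Gabow, Goemans and Williamson [13] made it efficient. Goemans et al. [15] lowered the guarantee to $2\mathcal H(k)$, where $\mathcal H$ is the harmonic function. Jain [17] reached the guarantee 2 by iterative rounding. Fleischer [12], Garg and Khandekar [14] and Feldmann et al. [11] developed approximate solvers for his linear programs. Faster algorithms with a guarantee near 2 are known for special cases. Table 1 lists some of these results.

**Table 1.** Previous work.

| Problem | Guarantee | Time | Reference |
|---|---|---|---|
| SNDP, $k\ge2$ | $2k-1$, later $2\mathcal H(k)$ | $O(k^2n^2+kn^2\sqrt{\log\log n})$ | [13], [15] |
| Proper $f$, $k\ge 2$ | $2k-1$, later $2\mathcal H(k)$ | $O(kn^2m'+kn^2\rho)$ | [13], [15] |
| Proper $f$ | $2$ | polynomial | [17] |
| Proper $f$ | $2+\varepsilon$ | $\tilde O(m^5)$ cut trees | [11] |
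| All $r_{uv}=k$ | $2+\varepsilon$ | $\tilde O(m+k^2n^{1.5})$ | [8] |
| All $r_{uv}=k$ | $2$ | $\tilde O(km+k^4n)$ | [23] |

For general requirements the bottleneck is the rounding. After its first iteration, Jain's algorithm solves $O(n)$ further linear programs in $O(n)$ variables. Suppose each is charged only one run of the cutting plane method of [18], with almost-linear-time separation. The resulting bound is still $n^{4+o(1)}$, even for constant $k$. We know of no better published bound for the guarantee $2+\varepsilon$. This paper proves the following.

**Theorem 1.1.** *Fix $\varepsilon>0$. There is a randomized algorithm that, given a feasible instance of (IP) with a simple connected graph and a proper function, finds with high probability a solution of cost at most $(2+\varepsilon)Z^*$ in time*
$$m'\cdot\min\{n^2,\;k\,n^{7/4}\}\cdot n^{o(1)}+\tilde O(m'n\rho).$$
*For SNDP the term involving $\rho$ is absent.*

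For SNDP with $k=n^{o(1)}$ the time is $n^{11/4+o(1)}$, whatever the density of $G$. It is polynomially below $n^4$ whenever $m'$ is polynomially below $n^2$. For proper functions, the theorem replaces the guarantee of [13, Theorem 1.1], which is at least 3 for $k\ge2$ and grows with $k$, by $2+\varepsilon$. It does so within the general time bound of that paper, up to a factor $n^{o(1)}$. The special implementation for SNDP in [13] remains faster than ours, by a factor of at most $n^{3/4+o(1)}$ in the stated bounds.

The algorithm solves one linear program approximately and then works in phases. A phase moves the fractional solution along straight lines until enough cuts are tight, in the usual way of reaching a vertex of a polytope. It then buys the edges of value near $1/2$ and discards those of value near 0. There may be $\Theta(n)$ phases of $\Theta(n)$ steps, and each step needs a linear system to be solved and a feasibility test. We reduce both costs.

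Our starting point is the token argument of Nagarajan, Ravi and Singh [21]. Applying it with every possible root shows that, if a phase settles $b$ edges, only $O(b/\varepsilon)$ fractional edges pass through any node of its tree of tight cuts. So slow progress forces small separators, which we use in two ways. First, the linear systems have small treewidth and can be handled by nested dissection [19]. Second, most steps can be taken *speculatively*, testing only the cuts near the edges that move. A failed speculation yields a tight cut that splits a fixed small set of vertices in a new way, so failures are rare.

Section 2 describes the algorithm. Section 3 proves that it ends with a feasible solution, and Section 4 bounds the cost. Section 5 gives the implementation.

Throughout, $\varepsilon\le1/4$ is fixed and $n$ is large in terms of $\varepsilon$; smaller instances can be given to Jain's algorithm. The notation $\tilde O$ hides polylogarithmic factors, and hidden constants may depend on $\varepsilon$. Arithmetic on costs takes unit time, and all other numbers have $O(\log n)$ bits. We assume that the randomized subroutines succeed, which happens with high probability. We also assume $Z^*>0$, since otherwise the edges of cost 0 are a solution.

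## 2. The main algorithm

A *partial solution* consists of a set $F$ of *bought* edges, a disjoint set $R$ of *floating* edges, and capacities $x$. We require $x_e=1$ on $F$, $0\le x_e\le1/2$ on $R$, and $x_e=0$ elsewhere. A *demand* is a pair of vertices $uv$ with an integer $r_{uv}\le k$. The following lemma is proved in Section 5.5.

**Lemma 2.1.** *In expected time $m'(m'+n^{3/2})n^{o(1)}+\tilde O(m'n\rho)$ one can find a partial solution and $n-1$ demands such that*

1. *$|F|+|R|=\tilde O(m')$;*
2. *$c(F)+2\sum_{e\in R}c_ex_e\le(2+\varepsilon)Z^*$;*
3. *$f(S)\le f'(S)\le x(\delta(S))$ for all $S$, where $f'(S)$ is the largest demand separated by $S$, or 0 if there is none.*

*For SNDP the term involving $\rho$ is absent.*

The function $f'$ is proper. Until Section 5.5 we write $f$ for $f'$. The *slack* of a set is $\sigma(S)=x(\delta(S))-f(S)$.

Let $H$ be the graph with edges $F\cup R$, made connected by a minimal set of *dummy* edges of capacity 0. When a floating edge is later discarded, we delete it from $H$ unless it is a bridge, in which case it becomes a dummy. Thus $H$ stays connected and every dummy is a bridge. From now on $\delta(S)$ refers to $H$. A set $S$ is a *bond* if both $S$ and $V-S$ induce nonempty connected subgraphs of $H$.

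**The tree of a phase.** The sets $F$ and $R$ do not change during a phase. Let $N=|R|$, and let $v_0$ be an end of a floating edge. The phase builds a laminar family $\mathcal L$ of bonds that avoid $v_0$, so $|\mathcal L|\le2n$.

We represent $\mathcal L$ by the usual tree, with a *node* for each member of $\mathcal L\cup\{V\}$. The *cell* of a node consists of the vertices that lie in its set and in no smaller member. Each tree edge corresponds to one set of $\mathcal L$. The *path* of an edge $e$ is the tree path between the cells of its ends, possibly a single node. So $e\in\delta(S)$ exactly when this path uses the tree edge of $S$.

The *torso* of a node $\nu$ is obtained from $H$ as follows: for each tree edge at $\nu$, contract the union of the cells beyond that edge. This is the contraction used by Gomory and Hu [16]. We call all vertices of a torso *supervertices*. Each of them is a connected set in $H$.

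A set is *compatible* if it is a union of supervertices of one torso. Adding a new compatible bond to $\mathcal L$, after complementing it if it contains $v_0$, splits one node in two. It creates no new compatible sets.

A node $\nu$ is *degenerate* if its cell contains no end of a floating edge and some tree edge at $\nu$ lies on every path of a floating edge that contains $\nu$. Otherwise $\nu$ is *regular*. Let $\chi(S)\in\mathbb R^R$ be the incidence vector of $\delta(S)\cap R$. At a degenerate node, the vector $\chi$ of one incident tree edge is the sum of those of the others.

Floating edges may become *frozen* during a phase. If $a$ is the number of regular nodes, the *freedom* is
$$D=N-\#\{\text{frozen edges}\}-(a-1).$$
A phase begins with $\mathcal L=\emptyset$ and no frozen edges, so $D=N$.

**Steps.** We work with finite precision. Let $M$ be the least power of two that is at least $n^2$, and put
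$$\xi=M^{-3},\qquad \theta=M^{-6},\qquad \alpha=M^{-7},\qquad h=M^{-9},\qquad \zeta=M^{-10}.$$
All capacities are multiples of $M^{-21}$.

The state $(x,\mathcal L)$ is *$i$-valid* if $0\le x_e\le1/2$ on $R$ and $\sigma(T)\ge-i\alpha$ for every compatible set $T$. A state reached after $i$ steps of the phase is *valid* if it is $i$-valid.

A *direction* is a vector $v\in\mathbb R^R$, with entries that are multiples of $M^{-12}$, that vanishes on the frozen edges and satisfies
$$\tfrac12\le\|v\|_2\le2,\qquad c\cdot v\le0,\qquad |\chi(S)\cdot v|\le\zeta\quad(S\in\mathcal L).$$

Step $i$ takes a direction $v$ and finds the largest multiple $\lambda\ge0$ of $h$ for which $(x+\lambda v,\mathcal L)$ is $i$-valid. It then examines $x+(\lambda+h)v$.

- If some floating edge has value outside $[0,1/2]$ there, the step freezes one such edge.
- Otherwise some compatible bond $T$ has slack below $-i\alpha$ there (see Lemma 5.1), and the step adds $T$ to $\mathcal L$.

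In both cases $x$ is replaced by $x+\lambda v$. Section 5.2 shows how to find directions while $D>0$. The whole algorithm appears in Fig. 1. The edges handled in lines 6 and 7 are *settled* by the phase.

```
1  Compute F, R and x by Lemma 2.1
2  While R is not empty
3      Comment: begin a phase.
4      L ← ∅; unfreeze all edges
5      Take steps, ending in a valid state with D ≤ 0
6      Move to F every e in R with x_e ≥ 1/2 − ε, and set x_e ← 1
7      Discard every e in R with x_e ≤ ξ, and set x_e ← 0
8      Multiply x on R by 1 + 6/M², rounding down
9  Output F
```
**Fig. 1.** The main algorithm.

The implementation takes steps in batches, and a batch that begins with freedom $D$ takes at most $D$ steps.

## 3. Correctness

**Lemma 3.1.** *Each step lowers $D$ by at least one, so a phase has at most $N$ steps. Every $S\in\mathcal L$ has $\chi(S)\ne0$, and in a valid state $|\sigma(S)|\le\theta$.*

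*Proof.* Both $x$ and $x+\lambda v$ lie in $[0,1/2]^R$, so $\lambda\le\sqrt N$ and $\lambda+h\le\sqrt M$. An edge frozen by the step has $v_e\ne0$, so it was not frozen before, and $D$ drops.

Suppose step $i$ adds $T$. The slack of $T$ was at least $-(i-1)\alpha$ before the step and is below $-i\alpha$ at $x+(\lambda+h)v$. Hence
$$|\chi(T)\cdot v|>\alpha/\sqrt M>M\zeta.$$
In particular $\chi(T)\neq0$, and the cut is new. If one of the two new nodes were degenerate, $\chi(T)$ would be a combination of the old vectors $\chi(S)$ with coefficients $0,\pm1$. That would give $|\chi(T)\cdot v|\le M\zeta$. So both new nodes are regular. The other nodes keep their status, and $a$ increases.

When $T$ is added, its slack is below $-i\alpha+2h\sqrt M\le0$. Each later step changes it by at most $\zeta\sqrt M\le\alpha$, so it stays at most $N\alpha\le\theta$. Validity gives the lower bound. ∎

The algorithm never tests incompatible sets. The next lemma shows that it need not.

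**Lemma 3.2.** *In a valid state, $\sigma(T)\ge-(2|\mathcal L|+1)\theta$ for every $T\subseteq V$.*

*Proof.* A proper function is skew-supermodular [15, 17]. That is, $f(S)+f(T)$ is at most $f(S\cap T)+f(S\cup T)$ or at most $f(S-T)+f(T-S)$. The cut function satisfies the reverse of both inequalities. Therefore
$$\sigma(S)+\sigma(T)\ge\min\{\sigma(S\cap T)+\sigma(S\cup T),\ \sigma(S-T)+\sigma(T-S)\}.$$

We use induction on the number of tree edges. The only hypotheses needed are that the sets of the tree edges have slack at most $\theta$ and that compatible sets have slack at least $-\theta$. With no tree edge, every set is compatible.

Otherwise take $S\in\mathcal L$ and remove its tree edge. This leaves two trees, with $l_1$ and $l_2$ edges. They describe the instances obtained by contracting $V-S$ and $S$, and both instances satisfy the hypotheses. The sets $S\cap T$ and $S-T$ belong to the first instance, while $S\cup T$ and $T-S$ belong to the second. Hence
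$$\sigma(T)\ge-(2l_1+1)\theta-(2l_2+1)\theta-\theta=-(2|\mathcal L|+1)\theta.\qquad∎$$

Now root the tree at an arbitrary node $o$. The *apex* of a floating edge is the node of its path closest to $o$. The edge has three *slots*: one at the node of each end, and one at the apex. Let $A_\nu(e)$ be the number of ends of $e$ in the cell of $\nu$, minus 2 if $\nu$ is the apex of $e$. For $\nu\ne o$, let $S_\nu$ be the union of the cells in the subtree of $\nu$. Checking the ways in which a path can meet $\nu$ gives
$$A_\nu=\chi(S_\nu)-\sum_{\mu\text{ child of }\nu}\chi(S_\mu).\tag{1}$$

A regular node $\nu\ne o$ has a slot, whatever the root. Otherwise its cell would contain no end, and every path through $\nu$ would use the edge to its parent.

**Theorem 3.3.** *Suppose a phase settles $b$ edges. Then $b\ge1$, and each node of its final tree lies on the paths of at most $3b/\varepsilon$ floating edges.*

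*Proof.* A frozen edge has value within $2h$ of 0 or $1/2$, so it is settled. Since $D\le0$, we get $a-1\ge N-b$.

Root the tree at any node $o$. As in [21], each floating edge $e$ gives $x_e$ tokens to each end slot and $1-2x_e$ tokens to its apex slot. These amounts are nonnegative and total $N$. Let $t_\nu$ be the amount received by node $\nu$.

For $\nu\ne o$, the number $t_\nu-A_\nu\cdot x$ is an integer. By Lemma 3.1, each $\chi(S)\cdot x$ with $S\in\mathcal L$ is within $\theta$ of an integer. By (1), $t_\nu$ is within $\eta=M\theta$ of an integer. If $\nu$ has a slot of an unsettled edge, then $t_\nu\ge\min\{\xi,2\varepsilon\}>\eta$, and so $t_\nu\ge1-\eta$.

At least $a-1$ nodes other than $o$ have a slot, and at most $3b$ nodes have a slot of a settled edge. Consequently
$$t_o\le N-(N-4b)(1-\eta)\le4b+N\eta\le4b+\varepsilon.$$

Every edge whose path contains $o$ has its apex there. If it is unsettled, it gives $o$ more than $2\varepsilon$ tokens. So at most $b+2b/\varepsilon+1/2$ paths contain $o$. If $b=0$, no path would contain any node, which is impossible since $N\ge1$. For $b\ge1$ the bound is at most $3b/\varepsilon$. ∎

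**Theorem 3.4.** *Every phase begins with a partial solution in which all slacks are nonnegative. After the first phase $|R|\le2n$. The algorithm stops after at most $2n+1$ phases, and its output is feasible for (IP).*

*Proof.* The first claim holds initially by Lemma 2.1. Consider the end of a phase. Buying only raises capacities, so by Lemma 3.2 every slack after line 7 is at least
$$-(2|\mathcal L|+1)\theta-N\xi\ge-2M^{-2}.$$
Let $g=f(S)-|\delta(S)\cap F|$. If $g\ge1$, the floating edges of $\delta(S)$ have capacity at least $(1-2M^{-2})g$. Line 8 raises this to at least $g$; rounding down loses a relative amount of at most $M^{-21}/\xi$. The remaining values were below $1/2-\varepsilon$, so they stay at most $1/2$.

An unsettled edge is not frozen, and $D\le0$. So at most $a-1\le2n$ edges remain floating after any phase. Each phase settles an edge by Theorem 3.3. When $R$ is empty, nonnegative slacks mean that $F$ is feasible. ∎

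## 4. Proof of the performance guarantee

Consider the potential
$$\Psi=c(F)+\frac1{1/2-\varepsilon}\sum_{e\in R}c_ex_e.$$
By Lemma 2.1 it is initially at most $(2+\varepsilon)Z^*/(1-2\varepsilon)$. A step does not increase it, because $c\cdot v\le0$ and $\lambda\ge0$. Neither does buying an edge of value at least $1/2-\varepsilon$, nor discarding an edge.

Line 8 multiplies $\Psi$ by at most $1+6M^{-2}$, and it is executed at most $2n+1$ times. At the end $\Psi=c(F)$. Hence $c(F)\le(2+O(\varepsilon))Z^*$. Dividing $\varepsilon$ by a constant gives the guarantee in Theorem 1.1.

## 5. Implementation

Section 5.1 explains how to test validity, and Section 5.2 how to find directions. Section 5.3 avoids most of the tests, and Section 5.4 adds up the time. Section 5.5 proves Lemma 2.1.

For a phase that settles $b$ edges, put $w=\lceil3b/\varepsilon\rceil$ and $K=3kw$. These numbers are known only when the phase ends.

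### 5.1. Feasibility

Recall that a cut tree is a tree on the vertices such that, for every pair, the lightest edge on their tree path induces a minimum cut between them [16]. For a graph with $p$ edges and polynomially bounded integer capacities, one can be computed in time $p^{1+o(1)}$ [1].

**Lemma 5.1.** *Consider a connected graph with $p$ edges and demands in total, and a laminar family of bonds. After parallel edges and parallel demands are merged, the torsos have total size $O(p)$ and can be built in time $\tilde O(p)$. In time $p\,n^{o(1)}$ one can test $i$-validity and, if the capacities are in range but the test fails, find a compatible bond of slack below $-i\alpha$.*

*Proof.* We merge edges by adding capacities and demands by taking the maximum. Root the tree. An edge or demand appears in the torsos along its path. Except at the two end nodes and the apex, it joins the supervertex of a child to that of the parent. There is at most one such pair of supervertices for each tree edge, which gives the size bound. The merged values are sums and maxima over tree paths, and standard tree data structures compute them in time $\tilde O(p)$.

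Compute a cut tree of the disjoint union of the torsos. Then compare each demand with the minimum cut between its ends.

Suppose a cut is too small for the demand $uv$. Replace the side of $u$ by its connected component containing $u$. Then take the component of the complement that contains $v$. This is a bond of the torso that separates $u$ from $v$, and its edges belong to the original cut. Supervertices are connected, so it is also a bond of the whole graph. ∎

The values of $\lambda$ that give an $i$-valid state form an interval. So, given a direction, binary search performs a step in time $m'n^{o(1)}$. We call this a *direct* step. We can also find the regular nodes, and hence $D$, in time $\tilde O(m')$ by counting the paths through each node and each tree edge.

### 5.2. Directions

Root the current tree at the node whose cell contains $v_0$. This node is regular. Let $A$ be the matrix whose rows are the vectors $A_\nu$ of the other $a-1$ regular nodes, restricted to the unfrozen edges. It has $D$ more columns than rows, and each column has at most three nonzero entries.

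On the unfrozen edges, each $\chi(S_\nu)$ is a combination of the rows in the subtree of $\nu$ with coefficients $0,\pm1$. This follows by induction from the leaves. At a regular node we use (1), and at a degenerate node $\chi(S_\nu)$ is a signed sum of the vectors of its children. So $\|Av\|_\infty\le\zeta/M$ implies $|\chi(S)\cdot v|\le\zeta$ for all $S\in\mathcal L$.

A *hierarchy* is a recursive bipartition of the columns, down to single columns. A *boundary row* of a set $U$ of columns has nonzero entries both inside and outside $U$. Let $\tau$ be the largest number of boundary rows of a member of the hierarchy.

**Lemma 5.2.** *At any valid state of a phase, one can find in time $m'n^{o(1)}$ a hierarchy of depth $O(\log n)$ with $\tau=\tilde O(\min\{w,n\})$.*

*Proof.* Let $\Gamma$ be the graph on the current nodes in which the slot nodes of each floating edge are pairwise adjacent. We first show that $\Gamma$ has treewidth at most $3w$.

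The current tree is a contraction of the final tree of the phase. To each final node $\nu$ assign a bag. It holds the current node into which $\nu$ is contracted, and the current slot nodes of all floating edges whose final path contains $\nu$. By Theorem 3.3 a bag has at most $3w+1$ elements. Every edge of $\Gamma$ lies in a bag. The bags holding a current node $\mu$ consist of the subtree contracted to $\mu$ together with paths that meet this subtree, so they are connected.

A tree decomposition of width within $O(\log^3n)$ of optimal can be found in almost-linear time [5]. Apply this to $\Gamma$. Attach each column as a leaf to a copy of a bag holding its slots, keeping all degrees at most 3. Recursively delete a tree edge that leaves at most two thirds of the columns on each side.

Each member $U$ of the resulting hierarchy is cut off by $O(\log n)$ deleted edges. Every boundary row of $U$ lies in a bag at one of these edges. So $\tau=\tilde O(w)$. Also $\tau\le2n$, since there are at most $2n$ rows. ∎

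Let $s=\lceil n^{1/4}\rceil$ and $t=\max\{\tau,s\}$. For a member $U$ of the hierarchy, let $n(U)$ be the number of nonzero rows whose support lies in $U$ but in no child of $U$. For $U$ with children $U_1,U_2$, define
$$d(U)=\max\{0,\ d(U_1)+d(U_2)-n(U)\}.$$
For a single column, let $d(U)=\max\{0,1-n(U)\}$. The set of all columns has $d\ge D$.

A *cluster* is a minimal member with $d(U)\ge2t$. If there is no such member, the set of all columns is the only cluster. Clusters are pairwise disjoint and have $d(U)<4t$.

**Lemma 5.3.** *Suppose $D>0$. There are $\Omega(D/(t\log n))$ clusters. For any cluster $U$ and any $q\le\min\{t,D\}$, directions supported on $U$ can be supplied for the next $q$ steps in total time $\tilde O(|U|t^{3/2})$.*

*Proof.* If no member has $d\ge2t$, then $D<2t$ and the count holds. Otherwise apply $d(U)\le d(U_1)+d(U_2)$ at all proper ancestors of clusters. This bounds $D$ by a sum of $d$-values over the clusters and over $O(\log n)$ further members per cluster, none of which contains a cluster. Every term is less than $4t$, which proves the count.

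For a $p\times p'$ matrix $X$ with $p<p'$, let $\mathrm{Null}(X)$ be a matrix with $p'-p$ orthonormal columns in the kernel of $X$. It can be read off a QR decomposition of $X^{\mathsf T}$, and no rank has to be determined. Since the exponent of matrix multiplication is below $5/2$, this decomposition can be computed in $O(p'^{\,5/2})$ operations by a normwise backward stable algorithm [10].

Working upwards through the members $U'\subseteq U$, we compute a matrix $Q_{U'}$ with $d(U')$ orthonormal columns. These columns are supported on $U'$ and are orthogonal to all rows supported in $U'$. If $d(U')=0$ there is nothing to compute. Otherwise let $Q$ consist of the columns of the two children, or of one unit vector if $U'$ is a single column. Let $X$ consist of the $n(U')$ new rows, and set $Q_{U'}=Q\,\mathrm{Null}(XQ)$.

The matrix $Q$ has at most $\min\{4t,|U'|\}$ columns. So this takes $O(|U'|t^{3/2})$ operations, and $\tilde O(|U|t^{3/2})$ over all $U'$. At $U$ we impose the at most $\tau\le t$ boundary rows in the same way. At least $\min\{t,D\}$ columns remain, and we keep $q$ of them.

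Each step creates one new constraint vector: the unit vector of the frozen edge, or $\chi(T)$. We eliminate these vectors in blocks, in the manner of [6]. The procedure $\mathrm{Run}(Q)$ is as follows.

- If $Q$ has one column, take a step with that column and record the new constraint.
- Otherwise call Run on the first half of the columns. Let $X$ consist of the constraints recorded during that call, and call $\mathrm{Run}(Q\,\mathrm{Null}(XQ))$.

Each column used is orthogonal to the rows of $A$ and to all constraints recorded before it. The time satisfies $T(q)=2T(q/2)+O(|U|q^{3/2})$, so it is $O(|U|q^{3/2})$.

In finite precision, each column used is formed by $O(\log n)$ successive products of nearly orthonormal matrices. By backward stability, its inner products with the constraints and the error in its norm are at most $n^{O(1)}$ times the unit roundoff. With $O(\log n)$ bits they are below $M^{-13}$. Rounding the entries to the nearest multiples of $M^{-12}$ makes the frozen entries zero and keeps the inner products below $\zeta/M$. Choosing the sign so that $c\cdot v\le0$ gives a direction. ∎

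Every batch begins by computing a hierarchy and choosing a cluster $U$ uniformly at random. A *direct batch* then takes $\min\{t,D\}$ direct steps.

### 5.3. Speculative steps

We first extract separators from a phase that has ended.

**Lemma 5.4.** *Every set $S$ in the final family of a phase has $|\delta(S)|\le K$. At the end of the phase one can, in time $\tilde O(m')$, partition $V$ into* pieces *that are connected in the graph $H$ of the next phase, so that*

1. *each piece contains at most $\max\{s,K\}$ ends of floating edges;*
2. *at most $2K$ edges leave each piece;*
3. *$O(nK/s)$ edges join different pieces.*

*Proof.* By Lemma 3.1, $\delta(S)$ contains a floating edge. Since $S$ is a bond, $\delta(S)$ contains no dummy. Since $\sigma(S)<1$, it contains at most $k$ bought edges.

By Theorem 3.3 each node lies on at most $w$ paths of floating edges. Every tree edge lies on such a path, so a node has at most $2w$ tree edges. The cuts of these tree edges therefore contain at most $w+2wk\le K$ edges in total.

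Weight each node by the number of ends of remaining floating edges in its cell. The total weight is at most $4n$, and each weight is at most $2w\le K$. Working upwards, mark $O(n/s)$ nodes so that each component of unmarked nodes has weight at most $s$. Also mark the least common ancestors of marked nodes. There are still $O(n/s)$ marks, and each component is now adjacent to at most two marked nodes.

Form one group from the cell of each marked node and one from the cells of each component. An edge leaving a group crosses a tree edge at a marked node that is in or adjacent to the group. So the groups satisfy 1–3. Splitting them into connected components preserves these properties. ∎

Now consider a phase other than the first. Let $K'$ be the value of $K$ in the preceding phase, and fix the pieces produced there. Let $B$ be the set of ends of edges that join different pieces. Then $|B|=O(K's^3)$, and each piece contains at most $2K'$ vertices of $B$.

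At the start of a batch let
$$\kappa=\max\Big\{\tau,\ K',\ \max_{S\in\mathcal L}|\delta(S)|\Big\}.$$
The batch is *speculative* if
$$\kappa\le s\qquad\text{and}\qquad D>\kappa s^3.\tag{2}$$
All other batches, including those of the first phase, are direct. Under (2) we have $t=s$, and by Lemma 5.3 there are $\Omega(\kappa s^2/\log n)$ clusters.

**The local graphs.** The following definitions refer to the torsos at the start of the batch. A supervertex is *big* if it contains a vertex of $B$, and *small* otherwise. A small supervertex is connected, so it lies within one piece. Adjacent small supervertices lie in the same piece.

We partition the supervertices of each torso into *blocks*. Each contracted big supervertex is a block by itself. The remaining supervertices, which are small or are single vertices of the cell, are grouped by piece. Two blocks are adjacent if an edge of the torso joins them. A floating edge *touches* a block if it appears in that torso with an end in the block.

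The *region* of the cluster $U$ consists of all blocks within distance 2 of a block touched by an edge of $U$. For each torso that meets the region we form a *local graph*. It keeps the supervertices of the region and contracts each connected component of the rest. Its demands are reduced to a maximum spanning forest, which does not change the requirement of any cut. For each $e\in U$ we list the edges of local graphs to which $e$ contributes. All of this takes time $\tilde O(m')$ plus the total length of the paths of $U$.

**Lemma 5.5.** *The expected total size of the local graphs and of the paths of $U$ is $\tilde O(m'\kappa/s)$.*

*Proof.* We first show that a block has $O(\kappa)$ neighbours and is touched by at most $s$ floating edges. A contracted big supervertex has at most $\kappa\le s$ incident edges, so both claims hold for it.

Consider the block of a piece $P$. It is touched by at most $\max\{s,K'\}=s$ floating edges. An edge leaving the block either leaves $P$, which at most $2K'$ edges do, or ends in a contracted big supervertex that meets $P$. Such a supervertex is connected and contains a vertex of $B$, so it contains a vertex of $B\cap P$. Hence there are at most $2K'$ of them.

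It follows that a given block lies in the region of $O(\kappa^2s)$ clusters. It lies in the region of $U$ with probability $\tilde O(\kappa^2s/(\kappa s^2))=\tilde O(\kappa/s)$. Every edge of a local graph has an end in the region, and local graphs are connected. By Lemma 5.1 the torsos have $\tilde O(m')$ merged edges in all. This bounds the local graphs.

The paths of all floating edges have total length at most $N+\sum_{S\in\mathcal L}|\delta(S)|=O(n\kappa)$. Each edge lies in $U$ with probability $\tilde O(1/(\kappa s^2))$, which bounds the paths of $U$. ∎

**Lemma 5.6.** *Let $T$ be a bond that is a union of supervertices of a torso, and suppose $\delta(T)$ contains an edge of $U$. If one side of $T$ contains at most one big supervertex, then $T$ is a union of vertices of a local graph.*

*Proof.* Let $Y$ be that side. It is connected in the torso. A connected set of small supervertices lies in one block. So if $Y$ has no big supervertex, it lies in one block.

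Otherwise let $z$ be its big supervertex. Each component of $Y-z$ lies in the block of $z$ or in an adjacent block. In both cases the blocks that meet $Y$ are within distance 2 of each other. One of them is touched by $U$, so $Y$ lies in the region. ∎

**The batch.** A speculative batch takes $q=\lfloor s/\kappa\rfloor$ steps with directions supported on $U$. These steps test only *local validity*: the bounds on the capacities, and the slacks of those compatible sets that are unions of vertices of a local graph.

We do this by applying Lemma 5.1 to each local graph, with the sets added to it during the batch. The vertices of a local graph are connected in $H$, so the sets found are compatible bonds of $H$. Each step preserves local validity. The proof of Lemma 3.1 used validity before a step only for the bounds on the capacities and for the set being added, so that lemma holds for these steps as well.

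After the $q$ steps we test the last state for validity in $H$. If it is valid, the batch *succeeds*. Otherwise the batch *fails*. Its first state is valid and its last is not, so binary search finds a valid state whose successor is invalid. We return to that valid state, redo its step as a direct step with the same direction, and end the batch. In either case the batch takes at least one step and ends in a valid state.

**Lemma 5.7.** *A speculative batch takes expected time $m'n^{o(1)}$. At most $2|B|$ batches fail in a phase.*

*Proof.* By Lemmas 5.1 and 5.5, the local tests take expected time $q\cdot(m'\kappa/s)\,n^{o(1)}\le m'n^{o(1)}$. Since $N\le2n$, the expected size of $U$ is $\tilde O(s^2)$. So the directions take expected time $\tilde O(s^{7/2})=\tilde O(n)$. The binary search uses $O(\log n)$ tests in $H$, and each state it needs is restored from the changes made on $U$ and to $\mathcal L$.

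Suppose the batch fails. Let $x$ be the valid point to which we return and $v$ its direction. Let $\lambda'$ be the speculative step length and $\lambda$ the direct one. The speculative successor is invalid, and adding a set creates no new compatible sets. Hence $\lambda+h\le\lambda'$.

By convexity, $x+(\lambda+h)v$ is locally valid. So the direct step freezes no edge. It adds a bond $T$ that is not a union of vertices of a local graph. Since $\chi(T)\cdot v\ne0$, the cut $\delta(T)$ contains an edge of $U$. Also $T$ is a union of supervertices of one of the torsos present at the start of the batch. By Lemma 5.6, each side of $T$ contains at least two big supervertices of that torso.

On the other hand, if $S$ belonged to $\mathcal L$ at the start of the batch, then $S$ or $V-S$ lies within a single supervertex of that torso. So $T\cap B\ne S\cap B$ for every such $S$. Thus each failure adds a new nonempty member to the laminar family $\{S\cap B:S\in\mathcal L\}$. That family has at most $2|B|$ nonempty members. ∎

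### 5.4. Total time for the phases

All expectations below are conditional on the state at the start of a batch. We bound the sum of these conditional expectations for every execution.

**Directions in direct batches.** The cluster has expected size $\tilde O(N\min\{t,D\}/D)$, and the batch lowers $D$ by at least $\min\{t,D\}$. Over a phase, the ratios $\min\{t,D\}/D$ sum to $O(\log N)$. By Lemmas 5.2 and 5.3, a phase spends expected time
$$\tilde O\big(N(s+\min\{w,n\})^{3/2}\big)$$
on these directions.

This is $\tilde O(m'n^{3/2})$ in the first phase. The later phases have $N\le2n$ and settle at most $2n$ edges altogether, so their values of $w$ sum to $O(n)$. They contribute $\tilde O(n^2s^{3/2}+n^{5/2})=\tilde O(m'n^{3/2})$.

**Everything else.** Call each direct step and each speculative batch a *unit*. A unit takes expected time $m'n^{o(1)}$, including the construction of the hierarchy. A phase has at most $N$ units, so the first phase has $\tilde O(m')$.

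Consider phase $j\ge2$, and let $K_j$ be its value of $K$. Let $\kappa^*$ be the largest value of $\kappa$ in the phase. By Lemmas 5.2 and 5.4, $\kappa^*=\tilde O(K_{j-1}+K_j)$. We claim that the phase has $O(\kappa^*s^3)$ units. If $\kappa^*>s$, this follows from $N\le2s^4$. Otherwise:

- Direct batches occur only once $D\le\kappa^*s^3$, so they take at most $\kappa^*s^3$ steps.
- Each successful batch takes at least $s/(2\kappa^*)$ steps, so there are at most $4\kappa^*s^3$ of them.
- There are $O(K_{j-1}s^3)$ failed batches, by Lemma 5.7.

We bound the second phase by $2n$ units. Since $\sum_{j\ge2}K_j=O(kn)$, the phases after the first have $\tilde O(kns^3)=\tilde O(kn^{7/4})$ units altogether. They also have $O(n^2)$ units, by Theorem 3.4.

Finally $m'\le\min\{n^2,kn\}$. So all phases together take expected time
$$m'\cdot\min\{n^2,kn^{7/4}\}\cdot n^{o(1)}.$$
Apart from the term involving $\rho$, this also covers the time in Lemma 2.1. Restarting a run that exceeds twice the expected bound turns it into a bound that holds with high probability. It remains to prove Lemma 2.1.

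### 5.5. The initial solution

We use multiplicative updates with a relative entropy potential, in the style of Littlestone's Winnow [20]. The bounds $x_e\le1$ are handled by knapsack-cover inequalities [7], and the result is sparsified at the end, both as in [8]. To avoid reading a dense graph in every iteration, we defer most updates and work with a sparsifier meanwhile; compare [2]. Successive spanners, as in [9], make this delay safe.

We need three known facts.

- **Separation** [13, Lemmas 5.1 and 5.2]. Let $S_e$ be the cut of edge $e$ in a cut tree for capacities $x$, and let $f$ be proper. For any $S\neq\emptyset,V$, we have $x(\delta(S))\ge\max x(\delta(S_e))$ and $f(S)\le\max f(S_e)$, where both maxima range over the tree edges leaving $S$. Hence one cut tree and $n-1$ evaluations of $f$ find a violated set if there is one.
- **Sparsification** [4]. For a fixed $\gamma>0$ and a capacitated graph, one can compute in time $\tilde O(m)$ probabilities $p_e$ with sum $\tilde O(n)$ and the following property. Keep each edge independently with any probability $p'_e\ge p_e$, and divide its capacity by $p'_e$. Then with high probability all cuts are preserved within a factor $1\pm\gamma$.
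- **Spanners** [3]. In expected time $\tilde O(m)$ one can find a subgraph with $\tilde O(n)$ edges in which the ends of each omitted edge $e$ are joined by a path of at most $\ell=O(\log n)$ edges, none heavier than $e$.

For SNDP we first replace the requirements by a maximum spanning tree, in time $O(n^2)$. Separation then compares $n-1$ demands with path minima in the cut tree, and no oracle is needed.

**Scaling.** Let $\gamma\le1/20$ be a sufficiently small multiple of $\varepsilon$. By binary search, find the least $c^*$ such that the edges of cost at most $c^*$ are feasible. Then $c^*\le Z^*\le mc^*$.

We run the procedure below for each $\beta=(1+\gamma)^ic^*\le(1+\gamma)mc^*$ with $i\ge0$. A run is abandoned if it exceeds the iteration bound proved below. We use the least $\beta$ for which the run halts. We will show that it halts whenever $\beta\ge Z^*$, so the value used is at most $(1+\gamma)Z^*$.

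Let $x^*$ be an optimal fractional solution with the least sum of coordinates. Each edge of its support lies in a tight cut, which has capacity at most $k$. Deleting at most $n-1$ such cuts removes the whole support, since each deletion can be chosen to increase the number of components. Hence $\sum_ex^*_e\le m'$.

Put $W=m'/\gamma$ and $\hat c_e=1+\lfloor c_eW/\beta\rfloor$, so that $c\le(\beta/W)\hat c$. Delete the edges with $\hat c_e>2mW/\gamma$, and let $\varphi=\gamma^2/(2m^2)$.

If $\beta\ge Z^*$, then $\hat c\cdot x^*\le(1+\gamma)W$, and the deleted edges carry a total value of at most $\gamma$. So on the remaining edges, $y^*=\max\{x^*,\varphi\}$ satisfies
$$\varphi\le y^*\le1,\qquad\hat c\cdot y^*\le(1+2\gamma)W,\qquad y^*(\delta(S))\ge f(S)-\gamma\quad(S\subseteq V).\tag{3}$$

Compute $2k$ spanners for the weights $\hat c$, each on the edges not used by the earlier ones. This takes expected time $\tilde O(km)=\tilde O(m'n)$. Their $\tilde O(m')$ edges are *inner*, and the other edges are *outer*. Let $\Lambda=\lceil4\ell(1+\ln(1/\varphi))/\gamma\rceil$. Put $u_e=\hat c_e$ for inner edges and $u_e=\Lambda\hat c_e$ for outer edges.

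**The iterations.** We define a vector $y$, initially $\varphi$ on every edge, but store only an estimate $\tilde y$. Iterations are grouped into *windows* of $m'$ iterations. Inner estimates are refreshed after every iteration, and outer estimates at the start of each window. A refresh is accurate within a factor $e^{\pm\gamma/2}$. Let $J=\{e:\tilde y_e\ge1/2\}$. An iteration does the following.

**(a)** If $\hat c\cdot\tilde y>(1+6\gamma)W$, multiply every $y_e$ by $\exp(-\gamma\hat c_e/(Wu_e))$. Then raise to $\varphi$ any inner value that has fallen below it.

**(b)** Otherwise give capacity 1 to the edges of $J$ and capacity $(1+10\gamma)\tilde y_e$ to the others. Replace the outer edges outside $J$ by a sparsifier, computed once per window. If no set is violated, halt. If $S$ is violated, multiply $y_e$ by $\exp(\gamma/u_e)$ for all $e\in\delta(S)-J$.

**Lemma 5.8.** *At all times $\tilde y_e$ is within a factor $e^{\pm\gamma}$ of $y_e$.*

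*Proof.* It suffices to show that an outer value changes by a factor of at most $e^{\gamma/2}$ in either direction during a window. Its logarithm decreases by at most $\gamma m'/(W\Lambda)\le\gamma/2$.

An inner value is increased only when its estimate is below $1/2$, so it stays in $[\varphi,1]$. In a window, the decreases of its logarithm total at most $\gamma m'/W\le1$. So an inner edge $e'$ is increased at most $(\hat c_{e'}/\gamma)(1+\ln(1/\varphi))$ times in a window.

The ends of an outer edge $e$ are joined by $2k$ edge-disjoint paths of inner edges. Each has at most $\ell$ edges, all of weight at most $\hat c_e$. When $e$ is increased, the violated cut meets all these paths and contains fewer than $k$ edges of $J$. So at least $k$ of the at most $2k\ell$ path edges are increased too.

Hence $e$ is increased at most $2\ell(\hat c_e/\gamma)(1+\ln(1/\varphi))$ times in a window. Each increase adds $\gamma/(\Lambda\hat c_e)$ to its logarithm, for a total of at most $\gamma/2$. ∎

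**Lemma 5.9.** *If $\beta\ge Z^*$, the procedure halts after at most $2\Lambda W\ln(1/\varphi)/\gamma^2=\tilde O(m')$ updates.*

*Proof.* The potential
$$\Phi=\sum_eu_e\big(y^*_e\ln(y^*_e/y_e)-y^*_e+y_e\big)$$
is nonnegative and initially at most $2\Lambda W\ln(1/\varphi)$. We show that each update lowers it by at least $\gamma^2$. All exponents in the updates have absolute value at most $\gamma$.

In case (a), Lemma 5.8 gives $(1-\gamma)\,\hat c\cdot y\ge(1-\gamma)^2(1+6\gamma)W\ge(1+3\gamma)W$. By (3), the multiplication changes $\Phi$ by at most
$$\frac\gamma W\big(\hat c\cdot y^*-(1-\gamma)\,\hat c\cdot y\big)\le-\gamma^2.$$
Raising a value to $\varphi\le y^*_e$ does not increase $\Phi$.

In case (b), let $C=\delta(S)-J$ and $g=f(S)-|\delta(S)\cap J|\ge1$. By (3), $y^*(C)\ge g-\gamma\ge(1-\gamma)g$. Since $S$ is violated, $(1+10\gamma)(1-\gamma)^2y(C)<g$. This implies $(1+\gamma)y(C)\le(1-2\gamma)g$. So $\Phi$ changes by at most
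$$\gamma\big((1+\gamma)y(C)-y^*(C)\big)\le-\gamma^2.\qquad∎$$

*Proof of Lemma 2.1.* In case (b) we have $|J|\le2\,\hat c\cdot\tilde y=O(m')$, so the graph tested has $\tilde O(m')$ edges. The iterations therefore take time $m'^{\,2}n^{o(1)}$ and $\tilde O(m'n)$ evaluations of $f$.

There are $\tilde O(1)$ windows. To refresh the outer edges we need, for each pair of vertices, the number of sets chosen in the window that separate them. These numbers follow from the product of the vertex–set incidence matrix, of size at most $n\times m'$, with its transpose. That takes time $O(m'n^{3/2})$.

When the procedure halts, put $z=(1+16\gamma)\tilde y$ and $F=\{e:z_e\ge1/2\}$. Then $F\supseteq J$, and $z_e\le1$ outside $J$. Also $(1-\gamma)(1+16\gamma)\ge(1+\gamma)(1+10\gamma)$. So capacity 1 on $F$ and $(1-\gamma)z$ elsewhere is feasible.

Sparsify the edges outside $F$, with capacities $z$, using the probabilities $\max\{p_e,2z_e\}$. Let $R$ be the set of edges kept. Let $x$ be their new capacities, rounded up to multiples of $M^{-21}$. These capacities are at most $1/2$, and with high probability $x(\delta(S))\ge f(S)$ for all $S$.

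We have $\sum_ez_e\le\hat c\cdot z\le(1+O(\gamma))W$. So $|F|+|R|$ has expectation $\tilde O(m')$. The expectation of $\hat c(F)+2\sum_{e\in R}\hat c_ex_e$ is at most $(2+O(\gamma))W$. By Markov's inequality, an expected $O(1/\gamma)$ trials give a sample within a factor $O(1/\gamma)$ of the first bound and $1+\gamma$ of the second. Since $c\le(\beta/W)\hat c$ and $\beta\le(1+\gamma)Z^*$, parts 1 and 2 follow.

For part 3, compute a cut tree for $x$ and make each tree edge $e$ a demand of value $f(S_e)$. The separation facts give $f(S)\le f'(S)\le x(\delta(S))$. For SNDP, use the maximum spanning tree of the requirements instead. ∎

This completes the proof of Theorem 1.1.

## 6. Concluding remarks

The algorithm comes within $\varepsilon$ of Jain's guarantee but does not improve that guarantee. Its gain over iterative rounding is in the running time. When $m'=n^{2-o(1)}$ our bound is no better than the quartic bound from cutting plane methods.

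For SNDP with constant $k$, everything except the validity tests and the set-up of the batches takes time $n^{5/2+o(1)}$. The exponent $11/4$ comes from the factor $\kappa^2$ in the proof of Lemma 5.5, which counts the blocks near a moving edge. A smaller region that still satisfies Lemma 5.6 would give a faster algorithm. We leave open whether the guarantee $2+\varepsilon$ can be reached for general SNDP in the time $\tilde O(k^2n^2)$ of [13].
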